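# The Number of Hidden States Sets the Consensus Cost of Distributed Filtering: Sharp Thresholds for Gaussian-Finite HMMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed filtering of a Markov chain with $L$ states, observed in conditionally Gaussian noise by a network of sensors. Between measurements, the sensors average their log-likelihoods by $n$ steps of the Alternating Direction Method of Multipliers (ADMM). Kalogerias and Petropulu showed that a number of steps loglinear in the horizon $T$ keeps every local posterior within $\varepsilon$ of the centralized one, for all models at once. Their bound does not involve $L$. We ask whether the true requirement does, and we determine it up to an additive constant for every $L\ge3$. It equals
$$\tau(\log A+\log\log A),\qquad A=T^{\kappa_L}/\varepsilon,\qquad \kappa_L=\frac{2L-3}{2L-2},$$
where $\tau$ is the mixing time of the ADMM. For $L=2$ and fixed $\varepsilon$, $O(\log\log T)$ steps suffice. The growth with $L$ is caused by the log-determinant term of the likelihood. If that term is supplied exactly, the sharp exponent is $1/2$ for every $L\ge3$.

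**Keywords.** Nonlinear Filtering, Hidden Markov Models, Likelihood Consensus, ADMM, Gaussian Mixtures, Gauss–Hermite Quadrature.

## 1 Introduction

A network without a fusion center can imitate a centralized filter by running a consensus protocol between measurements. The protocol is stopped after finitely many steps, and the remaining error enters the filter at every update. The designer must therefore decide how many steps to run.

For linear models, the effect of a finite number of steps has been analyzed through error covariances [6, 7]. For nonlinear models, consensus on likelihoods or posteriors underlies the schemes of [3, 4, 5]. For Hidden Markov Models (HMMs) with finitely many states, [8, 9] study filters with one exchange per measurement, under ergodicity assumptions on the chain.

In this paper, we consider the scheme of Kalogerias and Petropulu [1], which averages Gaussian log-likelihoods by the ADMM of [2]. Their guarantee is *universal*: the transition matrix is arbitrary, and the means and covariances are only required to be bounded. They prove that $O(\tau NT\log(ST/\varepsilon))$ steps suffice for $S$ sensors taking $N$ scalar measurements in total. The number of hidden states appears nowhere in this guarantee. We ask: *does a chain with more states need more consensus steps, and if so, how many?* Our contributions are the following.

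1) We show that incomplete consensus, which gives the sensors weights $\boldsymbol w\ne\mathbf 1$, moves the posterior by $O(\|\boldsymbol w-\mathbf 1\|_1T^{\kappa_L})$, uniformly over all models with $L$ states. For each $L\ge3$, time-invariant scalar models attain this exponent. For $L=2$, the growth in $T$ is at most logarithmic.

2) For $L\ge3$, we deduce the universal number of ADMM steps up to an additive constant, jointly in $T$ and $\varepsilon$. The coefficient of $\tau\log T$ is $0,\ 3/4,\ 5/6,\ 7/8,\dots$ for $L=2,3,4,5,\dots$

3) We show that keeping the log-determinants out of the consensus lowers this coefficient to exactly $1/2$, for every $L\ge3$.

Adding up the errors of the individual updates already gives a bound linear in $T$, hence the coefficient $1$ (Remark 1). The difficulty is to find how much of this sum affects the posterior. Robustness bounds such as [9–12] control it through the mixing of the chain, and their constants degenerate on the class considered here. We use instead that any function of the observations alone can be subtracted from the error without changing the filter. This reduces the problem to estimating the log-determinants accumulated along the hidden trajectory.

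Our tools for that estimation problem come from the theory of Gaussian mixtures. The zero count and the use of projections are due to Kalai, Moitra and Valiant [13]. Lemma 3 below is a version, for signed combinations and the $L^1$ norm, of inverse inequalities of Nguyen, Le, Rinaldo and Ho [14, Theorem 6.4(ii) and Lemma G.6]. We claim no novelty for it, and prove the form we need by a multiscale argument in the manner of [15]. Passing from such an inequality to an estimator by duality is standard [16]. Moment matching by Gauss–Hermite quadrature is taken from [17, 18].

Section 2 describes the model, and Section 3 the distributed filter. Section 4 contains the main results, Section 5 discusses them, and Section 6 concludes.

*Notation*: Time runs over $0,\dots,T$, with $T\ge1$, and $X$ denotes the whole state trajectory. Logarithms are natural. The positive constants $c,C$ may change between lines. They never depend on $T$, on $\varepsilon$, or on the particular model.

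## 2 System Model & Preliminaries

### 2.1 System Model

The state $X_t$ is a Markov chain with $L\ge2$ states, arbitrary initial law and arbitrary column stochastic transition matrix $\boldsymbol P$. Sensor $i\in\{1,\dots,S\}$, $S\ge 2$, measures $\mathbf y_t^i\in\mathbb R^{N_i}$. Given $X$, the measurements are independent across sensors and times, and
$$\mathbf y_t^i\mid X\ \sim\ \mathcal N\big(\boldsymbol\mu_t^i(X_t),\boldsymbol\Sigma_t^i(X_t)\big).$$
Fix $\mu_{sup}>0$ and $0<\lambda_{inf}<\lambda_{sup}$.

**Assumption (Boundedness).** For all $t,i,x$, we have $\|\boldsymbol\mu_t^i(x)\|_2\le\mu_{sup}$ and $\lambda_{inf}\mathbf I\preceq\boldsymbol\Sigma_t^i(x)\preceq\lambda_{sup}\mathbf I$.

We write $\mathcal M_L$ for the class of all such models.

### 2.2 Centralized and Weighted Estimates

Put
$$q_t^i(x)=\big(\mathbf y_t^i-\boldsymbol\mu_t^i(x)\big)^{\mathsf T}\boldsymbol\Sigma_t^i(x)^{-1}\big(\mathbf y_t^i-\boldsymbol\mu_t^i(x)\big),\qquad H_t^i(x)=\log\det\boldsymbol\Sigma_t^i(x).$$
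For $\boldsymbol w\in\mathbb R^S$, the *weighted filter* starts from the true initial law and follows the normalized recursion
$$\pi_t^{\boldsymbol w}(x)\ \propto\ \exp\Big(-\frac12\sum_iw_i\big(q_t^i(x)+H_t^i(x)\big)\Big)\,(\boldsymbol P\pi_{t-1}^{\boldsymbol w})(x).\tag{1}$$
The centralized filter is $\pi_t=\pi_t^{\mathbf 1}$. It is the law of $X_t$ given the $\sigma$-algebra $\mathscr Y_t$ of all measurements up to time $t$.

The *calibrated filter* $\bar\pi_t^{\boldsymbol w}$ is defined by (1) with $w_iq_t^i+H_t^i$ in place of $w_i(q_t^i+H_t^i)$.

## 3 Distributed Estimation via the ADMM

Let $\mathbf S$ be a symmetric stochastic matrix supported on the network, with second largest eigenvalue $\lambda_2\in[0,1)$. By interlacing, $\lambda_2\ge0$ is automatic if some two sensors are not neighbors. We use the optimal penalty of [1, Theorem 2], which corresponds to
$$b=\frac1{1+\sqrt{1-\lambda_2^2}},\qquad\rho=\frac{1+b\lambda_2}2,\qquad\tau=\frac1{\log(1/\rho)}.$$
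For each $t$ and $x$, the input $\boldsymbol\theta\in\mathbb R^S$ has entries $S(q_t^i(x)+H_t^i(x))$. After elimination of the auxiliary variable, the iteration of [1] reads
$$\boldsymbol\vartheta(0)=\mathbf 0,\quad\boldsymbol\vartheta(1)=(1-b)\boldsymbol\theta,\quad\boldsymbol\vartheta(n+1)=(\mathbf I+b\mathbf S)\boldsymbol\vartheta(n)-\frac b2(\mathbf I+\mathbf S)\boldsymbol\vartheta(n-1).\tag{2}$$
Sensor $k$ uses $\exp(-\vartheta_k(n)/2)$ as its likelihood. We have $\boldsymbol\vartheta(n)=p_n(\mathbf S)\boldsymbol\theta$ for a polynomial $p_n$. Hence sensor $k$ computes exactly the weighted filter with weights
$$w_i^k(n)=S\,[p_n(\mathbf S)]_{ki}.$$

The numbers $\sum_iH_t^i(x)$ do not depend on the data. For a time-invariant model, they are $L$ constants which can be computed once. If the sensors know them and run (2) on the quadratic forms only, they obtain the calibrated filters with the same weights.

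**Lemma 1 (Two-Sided Weight Error).** *For every $n\ge1$,*
$$\max_k\|\boldsymbol w^k(n)-\mathbf 1\|_1\le S^{3/2}n\rho^{n-1},\qquad\max_{k,i}|w_i^k(n)-1|\ge(1-b)\,n\rho^{n-1}.$$

*Proof.* See Appendix A. ∎

Fix $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$. We call $n$ **sufficient** if, for every model in $\mathcal M_L$,
$$\Pr\Big(\max_k\max_{t\le T}\big\|\pi_t-\pi_t^{\boldsymbol w^k(n)}\big\|_1\le\varepsilon\Big)\ge1-\alpha.$$
This is the uniform $\varepsilon$-stability of [1], at confidence $1-\alpha$. For the calibrated scheme, $\bar\pi$ replaces the weighted filter.

## 4 Sharp Uniform Stability of Distributed Filtering

Throughout, $\kappa_L=(2L-3)/(2L-2)$. We begin with three lemmata on Gaussian densities.

**Lemma 2 (Zeros of Gaussian Combinations [13]).** *A nontrivial real linear combination of $l$ univariate Gaussian densities with distinct variances has at most $2l-2$ real zeros.*

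**Lemma 3 (Separation across a Variance Gap).** *Let $\varphi_1,\dots,\varphi_L$ be univariate Gaussian densities satisfying the Assumption, with variances $v_j$. Let $J\subseteq\{1,\dots,L\}$ and $0<\gamma\le\lambda_{sup}$ be such that $|v_j-v_l|\ge\gamma$ whenever $j\in J$ and $l\notin J$. Then, for all real $c_j$,*
$$\Big|\sum_{j\in J}c_j\Big|\le C\gamma^{-(L-1)}\Big\|\sum_jc_j\varphi_j\Big\|_{L^1},$$
*where $C$ depends only on $L$ and the bounds in the Assumption.*

*Proof.* See Appendix B. ∎

**Lemma 4 (Estimating the Log-Determinant).** *Let $g_1,\dots,g_L$ be Gaussian densities on $\mathbb R^d$ satisfying the Assumption, with covariances $\boldsymbol\Sigma_j$. For every $r\in(0,1]$, there is a measurable $f:\mathbb R^d\to\mathbb R$ with*
$$\|f\|_\infty\le Cr^{-(L-2)},\qquad\max_j\Big|\int fg_j-\log\det\boldsymbol\Sigma_j\Big|\le Cr,$$
*where $C$ depends only on $L$, $d$ and the bounds in the Assumption.*

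*Proof.* See Appendix C. ∎

We can now bound the effect of arbitrary weights.

**Theorem 1 (Sublinear Accumulation of the Consensus Error).** *For every model in $\mathcal M_L$, with probability at least $1-\alpha$, simultaneously for all $\boldsymbol w\in\mathbb R^S$,*
$$\max_{t\le T}\|\pi_t-\pi_t^{\boldsymbol w}\|_1\le C\,T^{\kappa_L}\,\|\boldsymbol w-\mathbf 1\|_1\log(60S/\alpha).$$
*Here $C$ depends only on $L$, $\max_iN_i$ and the bounds in the Assumption. The same holds for $\bar\pi_t^{\boldsymbol w}$, with exponent $1/2$ and with $C$ depending only on $\max_iN_i$.*

*Proof.* Take $r=T^{-1/(2L-2)}$, so that
$$Tr=\sqrt T\,r^{-(L-2)}=T^{\kappa_L}.\tag{3}$$
Let $f_t^i$ be given by Lemma 4 for the $L$ densities of sensor $i$ at time $t$. Define
$$R_t^i=\sum_{s\le t}\big(q_s^i(X_s)-N_i+H_s^i(X_s)-f_s^i(\mathbf y_s^i)\big),\qquad\Delta_t=-\frac12\sum_i(w_i-1)R_t^i.$$
The subtracted terms do not depend on the trajectory, so they cancel under normalization. Expanding (1) over trajectories therefore gives
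$$\pi_t^{\boldsymbol w}(x)=\frac{\mathbb E[\mathbb 1\{X_t=x\}e^{\Delta_t}\mid\mathscr Y_t]}{\mathbb E[e^{\Delta_t}\mid\mathscr Y_t]}.$$
For a probability vector $p$ and a nonzero vector $p'\ge0$, we have $\|p-p'/\|p'\|_1\|_1\le2\|p-p'\|_1$. Hence
$$\|\pi_t-\pi_t^{\boldsymbol w}\|_1\le2\big(\mathbb E[e^{|\Delta_t|}\mid\mathscr Y_t]-1\big).\tag{4}$$

Next, fix $i$ and condition on $X$. The mean of $R_t^i$ is at most $CTr$ in absolute value. Its centered part $Z_t$ has independent increments, each the sum of a centered $\chi^2_{N_i}$ variable and a centered bounded variable. The $\chi^2$ moment generating function, Hoeffding's lemma and the Cauchy–Schwarz inequality give
$$\log\mathbb E[e^{\zeta Z_T}\mid X]\le(T+1)\,\zeta^2\big(4N_i+\max_s\|f_s^i\|_\infty^2\big),\qquad|\zeta|\le1/8.$$
Let $U=CT^{\kappa_L}\ge8$, with $C$ large. By (3), the right side is at most $1$ for $\zeta=\pm1/U$, and the conditional means are at most $U$ in absolute value. Doob's $L^2$ inequality for the submartingales $e^{\pm Z_t/(2U)}$ yields
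$$\mathbb E\exp\big(\max_t|R_t^i|/U\big)\le8e^2<60.$$

The process $M_t^i=\mathbb E[\exp(\max_s|R_s^i|/U)\mid\mathscr Y_t]$ is a nonnegative martingale. Put $B=60S/\alpha$. By the maximal inequality, with probability at least $1-\alpha$ we have $M_t^i\le B$ for all $i$ and $t$. This event does not depend on $\boldsymbol w$.

On this event, let $u_i=U|w_i-1|/2$ and $u=\sum_iu_i$. If $u\log B\le1$, then $u\le1$, and Hölder's inequality gives
$$\mathbb E[e^{|\Delta_t|}\mid\mathscr Y_t]\le\prod_i(M_t^i)^{u_i}\le B^u\le1+2u\log B.$$
By (4), the error is at most $4u\log B$. If $u\log B>1$, the same bound is trivial. This proves the first claim.

For the calibrated filter, repeat the argument with $R_t^i=\sum_{s\le t}(q_s^i(X_s)-N_i)$ and $U=C\sqrt T$. ∎

**Remark 1.** The proof does not use the Markov property. Also, $L$ enters only as a bound on the number of distinct laws seen by one sensor at one time. Taking $f_t^i=0$ gives the exponent $1$, with a constant independent of $L$. ■

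The next result shows that both exponents are attained.

**Theorem 2 (Models of Maximal Sensitivity).** *Fix $L\ge3$, $\alpha\in(0,1)$ and $W\ge2$. There are constants $K,T_0$ with the following property. Let $T\ge T_0$ and $\varepsilon\in(0,1]$. Suppose that some coordinate $w$ of $\boldsymbol w$ satisfies*
$$|w|\in\{0\}\cup[1/W,W]\qquad\text{and}\qquad|w-1|\,T^{\kappa_L}\ge K\varepsilon.$$
*Then some time-invariant model in $\mathcal M_L$ has $\Pr(\|\pi_T-\pi_T^{\boldsymbol w}\|_1>\varepsilon)>\alpha$. The same holds for $\bar\pi_T^{\boldsymbol w}$, with exponent $1/2$.*

*Proof.* Only one scalar measurement, at the sensor of weight $w$, will depend on the state. We call it $y_t$ and measure it in units of $\sqrt{\lambda_{sup}}$.

If $w=0$, take $\boldsymbol P=\mathbf I$, a uniform prior, equal variances and distinct means. The weighted and calibrated filters stay uniform, while $\pi_T$ converges almost surely to a point mass. The distance tends to $2-2/L>1$. From now on, $1/W\le|w|\le W$.

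*The model.* Let $m=L-1\ge2$. Let $\xi_j$ and $\omega_j>0$, $j\le m$, be the Gauss–Hermite nodes and weights for $\mathcal N(0,1)$. They integrate all polynomials of degree at most $2m-1$ exactly. Put
$$(\beta,d)=(1,4m)\ \text{ for the weighted filter},\qquad(\beta,d)=(0,4)\ \text{ for the calibrated filter},$$
and $a=(c_0/T)^{1/d}$, with $c_0$ chosen below. In both cases, $1-2/d$ is the claimed exponent. The chain remains forever in one of two regimes:

- In regime I, it stays at state $L$ and emits $\mathcal N(0,1)$.
- In regime II, it visits the states $j\le m$ independently with probabilities $\omega_j$, and state $j$ emits $\mathcal N(a\xi_j,1-\beta a^2)$.

The prior log-odds of II against I is $-\operatorname{sign}(w(w-1))$. For large $T$, the model belongs to $\mathcal M_L$. When $\beta=0$, the weighted and calibrated filters coincide, so we need only treat (1).

Let $\ell_j(y)$ be the log-likelihood ratio of state $j$ against state $L$. The log-odds of regime II under $\pi_T^{\boldsymbol w}$ is the prior log-odds plus $\sum_th(w,y_t)$, where
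$$h(w,y)=\log\sum_j\omega_je^{w\ell_j(y)}.$$

*The centralized filter learns little.* Let $\chi^2$ be the chi-square divergence of one observation in regime II from one in regime I. For $\beta=1$, Mehler's formula reads
$$e^{\ell_j(y)}=\sum_{k\ge0}\frac{a^k}{k!}\mathrm{He}_k(\xi_j)\mathrm{He}_k(y).$$
By orthogonality and exactness of the quadrature,
$$\chi^2=\sum_{k\ge2m}\frac{a^{2k}}{k!}\Big(\sum_j\omega_j\mathrm{He}_k(\xi_j)\Big)^2\le Ca^{4m}\qquad(a\le1/2).$$
The last step holds because the series converges at $a=1/2$, where the $e^{\ell_j}$ are bounded. For $\beta=0$, we have $\chi^2=\sum_{j,l}\omega_j\omega_le^{a^2\xi_j\xi_l}-1\le Ca^4$, since $\sum_j\omega_j\xi_j=0$.

In either case, $\Lambda=\exp\sum_th(1,y_t)$ has mean $1$ and variance $v\le e^{Cc_0}-1$ in regime I. The event $|\log\Lambda|>1/2$ has probability at most $7v$ in regime I, by Chebyshev's inequality. Its probability in regime II is larger by at most $\mathbb E_{\mathrm I}|\Lambda-1|\le\sqrt v$. Fix $c_0$ so that $7v+\sqrt v<(1-\alpha)/2$.

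*The weighted filter drifts.* Direct expansion gives
$$\ell_j(y)=a\xi_jy+\frac{a^2}2\big(\beta-\beta y^2-\xi_j^2\big)+O\big(a^3(1+y^2)\big).$$
The function $h(\cdot,y)$ is a cumulant generating function, so its third derivative is bounded by $8\max_j|\ell_j(y)|^3$. Using $\sum\omega_j\xi_j=0$ and $\sum\omega_j\xi_j^2=1$, we obtain, uniformly in $|w|\le W$,
$$\partial_wh(w,y)=\frac{a^2}2(\beta-\beta y^2-1)+wa^2y^2+O\big(a^3(1+y^2)^3\big).$$
Integrate from $1$ to $w$ and sum over $t$. The weighted log-odds exceeds the centralized one by
$$\Theta(w)=\frac{(w-1)a^2}2\sum_{t=0}^T\Big(w+(w+1-\beta)(y_t^2-1)+O\big(a(1+y_t^2)^3\big)\Big).$$
Within each regime, the $y_t$ are independent, $\mathbb Ey_t^2=1+O(a^2)$, and each moment is bounded uniformly in $a$. So, with probability tending to one, the average of the summands is within $1/(2W)$ of $w$, for all $|w|\le W$. Then
$$\operatorname{sign}\Theta(w)=\operatorname{sign}(w(w-1)),\qquad|\Theta(w)|\ge\frac{c_0^{2/d}}{4W}\,|w-1|\,T^{1-2/d}.\tag{5}$$

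*Conclusion.* For $T\ge T_0$, both (5) and $|\log\Lambda|\le1/2$ hold with probability greater than $\alpha$. By symmetry, assume $\Theta>0$, so that the centralized log-odds $z$ lies in $[-3/2,-1/2]$. With $\sigma$ the logistic function,
$$\|\pi_T-\pi_T^{\boldsymbol w}\|_1\ge2\big(\sigma(z+\Theta)-\sigma(z)\big).$$
The right side exceeds $1$ if $\Theta\ge4$, and exceeds $\Theta/20$ otherwise. Choosing $K=80Wc_0^{-2/d}$ makes $\Theta\ge20\varepsilon$, which completes the proof. ∎

The construction needs two states in regime II. Chains with only two states in total behave differently.

**Theorem 3 (Two-State Chains).** *For every model in $\mathcal M_2$ and every $\boldsymbol w\in\mathbb R^S$, with probability at least $1-\alpha$,*
$$\max_{t\le T}\|\pi_t-\pi_t^{\boldsymbol w}\|_1\le C\|\boldsymbol w-\mathbf 1\|_1\log(2T/\alpha),$$
*where $C$ depends only on $S$, the $N_i$ and the bounds in the Assumption.*

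*Proof.* See Appendix D. ∎

Combining these estimates with Lemma 1 gives our main result.

**Theorem 4 (The Universal Number of Consensus Steps).** *Fix the network, the dimensions $N_i$, the bounds in the Assumption, $L$ and $\alpha$. Write $\nu(A)=\tau(\log A+\log\log A)$. There are constants $C,T_0$ such that the following hold for all $T\ge T_0$ and $\varepsilon\in(0,1]$.*

*(i) Let $L\ge3$ and $A=T^{\kappa_L}/\varepsilon$. Every $n\ge\nu(A)+C$ is sufficient, and no $n$ with $1\le n\le\nu(A)-C$ is sufficient.*

*(ii) For $L\ge3$ and the calibrated scheme, the same is true with $A=T^{1/2}/\varepsilon$.*

*(iii) For $L=2$, every $n\ge\nu(\varepsilon^{-1}\log T)+C$ is sufficient.*

*Proof.* In cases (i) and (ii), Theorem 1 and Lemma 1 show that $n$ is sufficient when $n\rho^nA\le c_1$, for a constant $c_1>0$. In case (iii), the same follows with $A=\varepsilon^{-1}\log T$, by Theorem 3 applied to each sensor at level $\alpha/S$.

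All weights $w_i^k(n)$ tend to $1$ as $n\to\infty$. Hence there is a single $W$ such that, for every $n$, each weight is zero or has modulus in $[1/W,W]$. In cases (i) and (ii), Theorem 2 and the lower bound of Lemma 1 then show that $n$ is not sufficient when $n\rho^nA\ge C_1$, for a constant $C_1$.

For fixed real $u$ and $n=\nu(A)+u$,
$$n\rho^nA=\frac{\nu(A)+u}{\log A}\,e^{-u/\tau}\ \longrightarrow\ \tau e^{-u/\tau}\qquad(A\to\infty).$$
Choose $C$ with $\tau e^{-C/\tau}<c_1$ and $\tau e^{C/\tau}>C_1$. The function $n\rho^nA$ increases up to $n=\tau$ and then decreases, and its value at $n=1$ tends to infinity with $A$. Since $A\to\infty$ with $T$, uniformly in $\varepsilon$, the claims follow. ∎

**Remark 2.** In [1], the failure probability is polynomially small in $T$. Theorem 1 depends on $\alpha$ only through $\log(1/\alpha)$. At that confidence, for fixed $\varepsilon$ and $L\ge3$, the requirement is therefore $\kappa_L\tau\log T+O(\log\log T)$. ■

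## 5 Discussion

For $L=3$, the hard model compares $\mathcal N(0,1)$ with an even mixture of $\mathcal N(\pm a,1-a^2)$. The two laws share three moments, so about $a^{-8}$ observations are needed to distinguish them. Their log-determinants, however, differ by about $a^2$. A weight error $\delta$ turns this difference into spurious evidence of order $\delta a^2$ per observation. Over $T\approx a^{-8}$ observations, the total is $\delta T^{3/4}$. Each further state adds one quadrature node and matches two more moments, so the same drift goes unopposed for longer.

Below the threshold, sensors can become certain of opposite conclusions. Let $n\to\infty$ with $n\rho^nT^{\kappa_L}\to\infty$. By Appendix A, $\sum_k(w_i^k(n)-1)=-Sb^n=o(n\rho^n)$. So some sensor $i$ is overweighted at one node and underweighted at another, both by order $n\rho^n$. The event on which (5) holds does not depend on $w$. Thus, with probability greater than $\alpha$, these two nodes assign to regime II probabilities tending to $1$ and to $0$, while the centralized probability stays in $[0.18,0.82]$.

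Reducibility of the chain is inessential. Replace $\boldsymbol P$ by $(1-\eta)\boldsymbol P+\eta\mathbf 1\mathbf 1^{\mathsf T}/L$ and let $\eta\to0$, with $T$ fixed. The law of the observations converges in total variation, and the filters converge pointwise. The inequalities in Theorem 2 are strict, so they persist for some strictly positive transition matrix.

Our results have three limitations. The hard models depend on $T$, as is natural for a universal guarantee. The lower bounds concern filters which use the averaged values as log-likelihoods, and do not apply to protocols which compute exact sums, for example along a spanning tree. Finally, the constant in Lemma 3 comes from compactness, so its dependence on $L$ is not explicit.

## 6 Conclusion

For every $L\ge3$, we have determined, up to an additive constant, how many ADMM steps keep the distributed filter uniformly $\varepsilon$-stable over all bounded Gaussian HMMs with $L$ states. The leading term in the horizon is $\frac{2L-3}{2L-2}\tau\log T$. For two states, this term is absent. Supplying the log-determinants exactly reduces it to $\frac12\tau\log T$, whatever the number of states $L\ge3$.

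## Appendix A: Proof of Lemma 1

For an eigenvalue $\lambda$ of $\mathbf S$, recursion (2) has characteristic polynomial $z^2-(1+b\lambda)z+b(1+\lambda)/2$. Since $1-2b+b^2\lambda_2^2=0$, its roots $z_\pm$ and its solution are
$$z_\pm=\tfrac12\Big(1+b\lambda\pm b\sqrt{\lambda^2-\lambda_2^2}\Big),\qquad p_n(\lambda)=(1-b)\sum_{j=0}^{n-1}z_+^jz_-^{n-1-j}.$$
If $|\lambda|\le\lambda_2$, then $|z_\pm|^2=b(1+\lambda)/2\le\rho^2$, with a double root $\rho$ at $\lambda=\lambda_2$. If $\lambda<-\lambda_2$, both roots lie in $[0,1/2]\subseteq[0,\rho]$. If $\lambda=1$, the roots are $1$ and $b$, so $p_n(1)=1-b^n$. Moreover, $b\le\rho$, because $\lambda_2+\sqrt{1-\lambda_2^2}\ge1$.

The spectral norm of $Sp_n(\mathbf S)-\mathbf 1\mathbf 1^{\mathsf T}$ therefore lies between $S(1-b)n\rho^{n-1}$ and $Sn\rho^{n-1}$. Each row has $\ell_1$-norm at most $\sqrt S$ times this norm, and some entry has modulus at least $1/S$ times it. ∎

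## Appendix B: Proof of Lemma 3

Let $D=2L-2$. For $\theta=(\mu,v)\in\mathbb R^2$, put $e_\theta(z)=\exp(\mu z+vz^2/2)$. Give $\mathbb R^2$ the metric $\max(|\mu-\mu'|,|v-v'|^{1/2})$. An *$l$-sum of radius $R$* is a function $F=\sum_{j\le l}c_je_{\theta_j}$, with real $c_j$ and all $\theta_j$ within distance $R$ of $0$. For an entire function $F=\sum F_kz^k$, write
$$\|F\|=\sum_{k\le D}|F_k|,\qquad F^{\le D}=\sum_{k\le D}F_kz^k,\qquad|F|_K=\max_{|z|\le K}|F(z)|.$$

We use two operations, both of which preserve the $c_j$. Multiplication by $e_\theta$ translates the parameters. For bounded $\theta$, it changes $\|F\|$ and $|F|_K$ by factors bounded above and below. The dilation $G(z)=F(z/a)$ divides all distances by $a$. For $R\ge1$ and $0<a\le R$, it satisfies $\|G\|\le(R/a)^D\|F\|$. Cauchy's estimates then give
$$|G|_{2RK}\le C_1\|G\|\quad\Longrightarrow\quad|F-F^{\le D}|_K\le C_1\|G\|\sum_{k>D}\Big(\frac a{2R}\Big)^k\le C_1a\|F\|.\tag{6}$$

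We prove the following by induction on $l\le L$, for all $R,K\ge1$ and all $l$-sums of radius $R$. The constants depend only on $L,R,K$.

**(a)** $|F|_K\le C\|F\|$.

**(b)** If the parameters indexed by $J$ are at distance at least $r\in(0,1]$ from the others, then $|\sum_{j\in J}c_j|\le Cr^{-D}\|F\|$.

Since $F_0=\sum c_j$, both claims are clear when all parameters coincide, and in particular for $l=1$. Also, (b) is clear when $J$ or its complement is empty. Assume both claims for fewer than $l$ terms.

*Step 1: splitting at unit scale.* Let $G=G'+G''$ be an $l$-sum of radius $1$, split into two nonempty groups at distance at least $1/L$. We claim that
$$\|G'\|+\|G''\|\le C\|G\|.\tag{7}$$

Otherwise, take a sequence $G_\nu$ violating (7) with constants tending to infinity. After multiplication by $e^{z^2}$ and a small perturbation, the variances in each $G_\nu$ are distinct and at least $1/2$, and the groups are at distance at least $1/(2L)$. Pass to a subsequence on which the splitting is constant and the parameters converge.

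Let $\eta_h$ be the distinct limit points, and decompose $G_\nu=\sum_hG_{\nu,h}$ accordingly. Each piece lies within one group, so it has fewer than $l$ terms. Normalize so that $\sum_h\|G_{\nu,h}\|=1$. Then $\|G_\nu\|\to0$.

The sum $e_{-\eta_h}G_{\nu,h}$ has some radius $a_\nu>0$ with $a_\nu\to0$. Apply (a) to its dilation by $a_\nu$, and then (6). Its terms of degree above $D$ tend to zero locally uniformly. Along a further subsequence, therefore,
$$G_\nu\to G_\infty=\sum_hU_h\,e_{\eta_h}$$
locally uniformly, with real polynomials $U_h$ that are not all zero. Among the nonzero terms, the one with lexicographically largest $(v,\mu)$ dominates as $z\to+\infty$. Hence $G_\infty\not\equiv0$.

Write $G_\nu(z)=\int e^{zx}\phi_\nu(x)\,dx$, where $\phi_\nu$ is the corresponding combination of Gaussian densities. Likewise, $G_\infty$ is the transform of a combination $\phi_\infty$ of derivatives of Gaussian densities. Every moment of $\phi_\nu$ converges to that of $\phi_\infty$, and those of order at most $D$ converge to zero.

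By Lemma 2, $\phi_\nu$ changes sign at most $D$ times. So there is a polynomial $Q_\nu$ of degree at most $D$, with coefficient vector of unit length, such that $Q_\nu\phi_\nu\ge0$. We may assume $Q_\nu\to Q\ne0$. For every $k$, the Cauchy–Schwarz inequality gives
$$\Big(\int x^kQ_\nu\phi_\nu\Big)^2\le\int Q_\nu\phi_\nu\cdot\int x^{2k}Q_\nu\phi_\nu\ \longrightarrow\ 0.$$
Thus all moments of $Q\phi_\infty$ vanish. Its Fourier transform is entire, so $Q\phi_\infty=0$. By continuity, $\phi_\infty=0$, a contradiction. This proves (7).

*Step 2: the induction.* Let the parameters of $F$ have diameter $a\in(0,2R]$. Translate $\theta_1$ to $0$ and put $G(z)=F(z/a)$. The parameters of $G$ have diameter $1$. The graph joining those at distance less than $1/L$ is therefore disconnected, which provides a splitting as in Step 1.

By (7) and the induction hypothesis, $|G|_{K'}\le C\|G\|$ for every fixed $K'$. Now (6), with $2R$ in place of $R$, gives (a). For (b), we may assume that $J$ and its complement are nonempty, so that $r\le a$. Apply (b) to $G'$ and $G''$ with separation $r/a$, and use (7):
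$$\Big|\sum_{j\in J}c_j\Big|\le C(a/r)^D\|G\|\le Cr^{-D}\|F\|.$$

*Step 3: passage to $L^1$.* By (a), the $L$-sums of radius $R$ with $\|F\|=1$ form a normal family. Every limit also has $\|F\|=1$, so it does not vanish identically on the segment $[-\mathrm i,\mathrm i]$. By compactness, $\|F\|\le C\max_{|s|\le1}|F(\mathrm is)|$.

Take $F(z)=\int e^{zx}\sum_jc_j\varphi_j(x)\,dx$. The last maximum is then at most $\|\sum_jc_j\varphi_j\|_{L^1}$. Claim (b), with $r=\min(1,\sqrt\gamma)$, completes the proof. ∎

## Appendix C: Proof of Lemma 4

First, there is a unit vector $\boldsymbol u$ such that
$$|\boldsymbol u^{\mathsf T}(\boldsymbol\Sigma_j-\boldsymbol\Sigma_l)\boldsymbol u|\ge c\,\|\boldsymbol\Sigma_j-\boldsymbol\Sigma_l\|_2\qquad\text{for all }j,l,$$
with $c=c(L,d)$. Indeed, let $\mathbf A_h$ be the nonzero differences, normalized to unit spectral norm. The quantity $\max_{\|\boldsymbol u\|_2=1}\prod_h|\boldsymbol u^{\mathsf T}\mathbf A_h\boldsymbol u|$ is positive, because a product of nonzero polynomials is nonzero. It is continuous in the $\mathbf A_h$, hence bounded below by compactness. Each factor is at most $1$, so each obeys the same lower bound.

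Let $\varphi_j$ be the density of $\boldsymbol u^{\mathsf T}\mathbf y$ under $g_j$. Order the states so that the variances satisfy $v_1\le\dots\le v_L$. Put $\gamma_l=v_{l+1}-v_l$ and $H_j=\log\det\boldsymbol\Sigma_j$. Since $\log\det$ is Lipschitz on the admissible covariances, $|H_{l+1}-H_l|\le C\gamma_l$.

If $\gamma_l>0$, Lemma 3 shows that $\sum_jc_j\varphi_j\mapsto\sum_{j>l}c_j$ is a well-defined functional on a subspace of $L^1(\mathbb R)$, of norm at most $C\gamma_l^{-(L-1)}$. By the Hahn–Banach theorem, there is $\psi_l$ with
$$\int\psi_l\varphi_j=\mathbb 1\{j>l\},\qquad\|\psi_l\|_\infty\le C\gamma_l^{-(L-1)}.$$
Define
$$f(\mathbf y)=H_1+\sum_{l:\,\gamma_l\ge r}(H_{l+1}-H_l)\,\psi_l(\boldsymbol u^{\mathsf T}\mathbf y).$$
Each summand is bounded by $C\gamma_l^{-(L-2)}\le Cr^{-(L-2)}$. Finally, $H_j-\int fg_j$ is the sum of the omitted increments with $l<j$, each of size at most $Cr$. ∎

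## Appendix D: Proof of Theorem 3

Label the states $\pm1$, and let $\delta=\|\boldsymbol w-\mathbf 1\|_1$. We may assume $0<\delta\le\delta_0$ for a small constant $\delta_0\le1$, since the claim is trivial otherwise. Let $\ell_t^i$ be the log-likelihood ratio of $+1$ against $-1$ at sensor $i$. Set
$$E_t=\sum_i(w_i-1)\ell_t^i,\qquad\ell_t(u)=\sum_i\ell_t^i+uE_t,\qquad0\le u\le1.$$
The filter $\pi_t^{(u)}$ with likelihoods $e^{x\ell_t(u)/2}$ interpolates between $\pi_t$ and $\pi_t^{\boldsymbol w}$. Let $\sigma$ be the sign of $\det\boldsymbol P$, with $\sigma=1$ if the determinant vanishes.

For one sensor and one time, let $g_\pm$ be the two densities, and put $d=\|\boldsymbol\mu(+)-\boldsymbol\mu(-)\|_2+\|\boldsymbol\Sigma(+)-\boldsymbol\Sigma(-)\|_2$. Under the Assumption,
$$\int\sqrt{g_+g_-}\le e^{-cd^2},\qquad\mathbb E[e^{\zeta\ell}\mid X]\le e^{C|\zeta|d^2}\quad(|\zeta|\le c).\tag{8}$$
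The first bound follows from the Gaussian Bhattacharyya formula and the strong concavity of $\log\det$ on the admissible covariances. For the second, $\ell$ is a quadratic polynomial in a standard Gaussian vector, with coefficients $O(d)$. Its mean is, up to sign, a Kullback–Leibler divergence, which is $O(d^2)$. Let $I_{s,t}$ be the sum of $d^2$ over all sensors and all times in $(s,t]$.

*A good event.* With sums over $v\in(s,t]$, define
$$V_{s,t}(u)=\frac{\Pr(-X_{s+1:t}\mid X_s)}{\Pr(X_{s+1:t}\mid X_s)}\,e^{-\sum_vX_v\ell_v(u)},\qquad Z_{s,t}(u)=\sum_{x_{s+1:t}}\Pr(x_{s+1:t}\mid X_s)\,e^{\frac12\sum_vx_v\ell_v(u)}.$$
Here $\Pr(\cdot\mid X_s)$ is the prior probability of a path segment, taken unconditionally when $s=-1$. For $-1\le s\le t\le T$, each of the following variables has mean at most $1$.

1. $V_{s,t}(u)^{1/2}$, for $u\in\{0,1\}$. Given $X$, the exponential factor is a product of independent likelihood ratios of mean one, raised to powers in $[0,1]$. The ratio of prior probabilities also has mean at most one. Apply Jensen's inequality to both.
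2. $e^{cI_{s,t}}/Z_{s,t}(0)$. Given $X_s$, the observations in $(s,t]$ have density $Z_{s,t}(0)\prod\sqrt{g_+g_-}$. Apply (8).
3. $\exp\big(-(\log Z_{s,t})'(0)-C\delta I_{s,t}\big)$. The derivative is the expectation of $\frac12\sum_vX_vE_v$, given $X_s$ and those observations. Apply Jensen's inequality and (8).
4. $\exp\big(\pm(c/\delta)\sum_v\sigma^vE_v-CI_{s,t}\big)$, by (8).

By Markov's inequality, with probability at least $1-\alpha$ all of them are at most $B=6(T+2)^2/\alpha$. We work on this event.

Since $\log V_{s,t}$ is affine in $u$, we have $V_{s,t}(u)\le B^2$ on $[0,1]$. Group the paths ending at $-X_t$ by the last time $s\ge-1$ at which they agree with $X$. Flipping such a path on $(s,t]$ gives a path ending at $X_t$. This map is injective within each group, and the old weight is $V_{s,t}(u)$ times the new one. Hence
$$\pi_t^{(u)}(X_t)\ge\big(1+(T+1)B^2\big)^{-1}\ge B^{-3}.\tag{9}$$
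Since $\log Z_{s,t}$ is convex in $u$, items 2 and 3 give, for small $\delta_0$,
$$Z_{s,t}(u)\ge B^{-2}e^{cI_{s,t}/2}.\tag{10}$$

*The derivative of the filter.* Fix $t$ and $u$. Let $\Gamma_s$ be the covariance of $x_s$ and $x_t$ under the weighted posterior on paths $x_{0:t}$. Then
$$\frac d{du}\sum_xx\,\pi_t^{(u)}(x)=\frac12\sum_{s=0}^tE_s\Gamma_s.\tag{11}$$
The covariance $\Gamma_s$ is four times the determinant of the $2\times2$ joint law of $(x_t,x_s)$. That law is proportional to
$$\boldsymbol\Lambda_t\boldsymbol P\cdots\boldsymbol\Lambda_{s+1}\boldsymbol P\operatorname{diag}(\pi_s^{(u)}),\qquad\boldsymbol\Lambda_v=\operatorname{diag}\big(e^{\ell_v(u)/2},e^{-\ell_v(u)/2}\big).$$
This matrix has determinant $(\det\boldsymbol P)^{t-s}\pi_s^{(u)}(+)\pi_s^{(u)}(-)$, and its entries sum to at least $\pi_s^{(u)}(X_s)Z_{s,t}(u)$. By (9) and (10),
$$\sigma^{t-s}\Gamma_s=|\Gamma_s|\le\min\big(1,B^{10}e^{-cI_{s,t}}\big).$$
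Moreover, $|\Gamma_s|$ is nondecreasing in $s$. Indeed, the path posterior is Markov, and the conditional mean of $x_{s-1}$ given $x_s$ is affine, with slope in $[-1,1]$.

For $z\in(0,1)$, the set $\{s:|\Gamma_s|>z\}$ is thus empty or an interval $[s_z,t]$ with $I_{s_z,t}\le C\log(B/z)$. One more time step adds only a constant to $I$. Item 4 then gives $|\sum_{s=s_z}^t\sigma^sE_s|\le C\delta\log(B/z)$. Consequently,
$$\Big|\sum_sE_s\Gamma_s\Big|\le\int_0^1\Big|\sum_{s:\,|\Gamma_s|>z}\sigma^sE_s\Big|\,dz\le C\delta\log B.$$
For two laws on $\{\pm1\}$, the $\ell_1$-distance equals the distance between their means. Integrating (11) over $u\in[0,1]$ proves the theorem. ∎
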